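\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\W{\mathcal{W}}
\def\proj{\mathcal{P}_{\mathcal{W}}}
\def\xs{x_\star}
\def\one{\mathbf{1}}

\begin{document}
\title{Split Stochastic Gradient Descent for Linear Systems with Missing Data:
Minimax Error from a Single Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each entry of a fixed $m\times n$ matrix $A$ is revealed with probability $p$,
once and for all, and we want the least squares solution of the complete system
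$Ax=b$. We give a stochastic row-action method that converges linearly to a mean
squared error of order $\tr(H^{-2})/(p^2m)$, where $H=A^TA/m$. The guarantee holds
for every full-rank system, with no logarithmic factor and no minimum number of
rows. For $p\le1/2$ we prove a matching lower bound, valid for all estimators, for
each spectrum whose median is comparable to its mean. On an explicit family, the
method succeeds with a nearly linear number of rows. On the same family the bound
of Ma and Needell for mSGD requires $n^3$ rows, and the debiased objective behind
mSGD gives the wrong answer with $o(n^{3/2})$ rows.
\end{abstract}

\section{Introduction}
Stochastic methods solve a large linear system one row at a time. When entries are
missing, their accuracy is limited by two things. One is the number of iterations,
which can be increased at will. The other is the information in the observed
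entries, which cannot. This work determines the second limit and gives an
iteration that reaches it.

Let $A\in\R^{m\times n}$ have full column rank, with rows $a_i^T$ and entries
$a_{ij}$, and let $b\in\R^m$. The system need not be consistent. Let $D$ have
independent Bernoulli$(p)$ entries, with $p\in(0,1]$ known, and write $\circ$ for
the entrywise product. The problem, posed by Ma and Needell~\cite{MN}, is
\begin{equation}\label{eq:problem}
\text{given } \tilde A=D\circ A \text{ and } b,\qquad
\text{find } \xs=\argmin_x \frac1{2m}\|Ax-b\|^2 .
\end{equation}
A compact convex set $\W\ni\xs$ is known, and $B=\max_{x\in\W}\|x\|^2$. We write
$H=A^TA/m$ and $\mu=\lambda_{\min}(H)$.

\textbf{Contributions.} We strengthen the main theorem of~\cite{MN} to a bound that
allows rows to be reused, depends on the whole spectrum of $H$, and scales as
$p^{-2}$ instead of $p^{-3}$. We prove that the new bound is minimax optimal up to
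absolute constants. We also prove that minimizing the standard debiased objective
does not attain it.

\subsection{Stochastic Gradient Descent with Missing Entries}
The mSGD method of~\cite{MN} draws a row index $i$ uniformly and sets
\begin{equation}\label{eq:msgd}
x_{k+1}=\proj\Big(x_k-\alpha_k\big(M_ix_k-\tfrac1p b_i\tilde a_i\big)\Big),\qquad
M_i=\frac{\tilde a_i\tilde a_i^T-(1-p)\diag(\tilde a_i\tilde a_i^T)}{p^2},
\end{equation}
where $\proj$ is the projection onto $\W$. For $\alpha_k=1/(\mu k)$, Theorem~1
of~\cite{MN} states that
\begin{equation}\label{eq:MN}
\E\|x_{k+1}-\xs\|^2\le\frac{17G(1+\log k)}{\mu^2k},
\end{equation}
where $G=\frac{2B}{mp^2}\big(1+\frac{(1-p)(2-p)}p\big)\sum_i\|a_i\|^4
+\frac2{mp^2}\sum_i\|a_i\|^2b_i^2$. The proof needs a fresh mask at each step, so
with a fixed $\tilde A$ no row may be used twice.

Sportisse, Boyer, Dieuleveut and Josse~\cite{SBDJ} study one pass of the averaged
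iteration for the population risk. They leave open a guarantee for the empirical
problem~\eqref{eq:problem}.\footnote{Their analysis and the fixed step size
analysis in~\cite{MN} invoke co-coercivity of the update. We use neither, because
$M_i$ can be indefinite: a fully observed row $(1,1)$ gives the eigenvalue
$p^{-1}-p^{-2}$.} The recent analysis of Genans and Scornet~\cite{GS} is also
limited to one pass. In statistics, the correction in~\eqref{eq:msgd} underlies the
estimators of Loh and Wainwright~\cite{LW} and of Wang, Wang, Balakrishnan and
Singh~\cite{WWBS}, who identified the factor $p^{-2}$. The closest result to ours
is that of Risebrow and Berrett~\cite{RB}. For a well-specified model with i.i.d.\
sub-Gaussian rows and noise variance $\sigma^2$, they obtain the minimax rate
$(B/p^2+\sigma^2/p)\,n/m$, with constants that depend on the extreme eigenvalues of
the covariance. We assume no model for $A$ or $b$, and we determine the dependence
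on the eigenvalues. Our bound is informative even when the error in estimating $H$
is much larger than $\mu$ in operator norm.

Several ingredients come from earlier work. Two independent views of a row are used
in attribute-efficient learning~\cite{CSS,HK}, and a repeated measurement is a
classical instrumental variable~\cite{Fuller}. Writing a mask as a union of
independent masks is standard in matrix recovery~\cite{CLMW}. That asymmetry can
remove the bias of spectral estimates was shown in~\cite{CCF,BCN}. Our iteration
applies variance reduction~\cite{JZ} to a two-vector update of the type
in~\cite{SSM}, as was done in~\cite{Du}. Unbiased determinants and adjugates appear
in~\cite{DM}, and second moments of determinants are used to locate eigenvalues
in~\cite{BCG,HL,HS}. Our main technical step is a second moment bound of this kind
for the numerator and denominator in Cramer's rule (Lemmas~\ref{lem:det}
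and~\ref{lem:cramer}).

\textbf{Outline.} Section~\ref{sec:method} derives the method and states the
results. Section~\ref{sec:example} compares it with the standard correction on an
example, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Split Stochastic Gradient Descent for Missing Data}\label{sec:method}
In all upper bounds $A$ and $b$ are deterministic and the mask is drawn once.
Expectations are over the mask and the random choices of the algorithm.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms,
$X^{\circ2}=X\circ X$, $\one$ for the all-ones vector and $e_j$ for a coordinate
vector. For matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order.
Let $h=A^Tb/m$ and $r=A\xs-b$. The letter $C$ denotes absolute constants whose
value may change.

\subsection{The method}
For a fixed mask, mSGD is stochastic gradient descent on
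\begin{equation}\label{eq:Ftilde}
\tilde F(x)=\tfrac12x^T\tilde Hx-\tilde h^Tx,\qquad
\tilde H=\frac1m\sum_iM_i,\qquad \tilde h=\frac{\tilde A^Tb}{pm}.
\end{equation}
Although $\tilde H$ is unbiased, its inverse is not. The second order term of the
inverse contains $(\tilde H-H)H^{-1}(\tilde H-H)$, which is positive semidefinite
because the error is symmetric. Errors from all $n$ directions therefore add up.
We avoid this by giving up symmetry.

Let $\pi=1-\sqrt{1-p}\ge p/2$. Independently label each observed entry ``first'',
``second'' or ``both'', with probabilities $\pi(1-\pi)/p$, $\pi(1-\pi)/p$ and
$\pi^2/p$. These sum to one. Let $D'$ mark the entries labeled first or both, and
let $D''$ mark those labeled second or both. Then all entries of $D'$ and $D''$ are
\emph{independent} Bernoulli$(\pi)$ variables. Define
\[
U=\frac{D'\circ A}\pi,\qquad V=\frac{D''\circ A}\pi,\qquad
\hat H=\frac{U^TV}m,\qquad \hat h=\frac{U^Tb}m .
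\]
These are computable from $\tilde A$ and $b$, and $\E\hat H=H$ without any diagonal
correction. We solve $\hat Hx=\hat h$. As $\hat H$ is not symmetric,
Algorithm~\ref{alg} carries a second vector $y$. It reads the rows $u_i^T,v_i^T$ of
$U,V$ one index at a time. The labels are stored with the data, at two bits per
observed entry, and the working memory is $O(n)$.

\begin{algorithm}[ht]
\caption{Split mSGD}\label{alg}
\begin{algorithmic}[1]
\Procedure{}{$\tilde A$, $b$, $p$, $s$, $k$}
\State Draw the labels that define $U$ and $V$
\State $L^2=s^2+\frac1m\sum_i\|u_i\|^2\|v_i\|^2$, \ $\alpha=s/(120L^2)$, \
$T=\lceil360L^2/s^2\rceil$, \ $x_0=0$
\For{$j=1,\dots,k$}
\State $g=\frac1m\sum_iu_i(v_i^Tx_{j-1}-b_i)$, \ $(x,y)=(x_{j-1},0)$
\For{$T$ steps}
\State Draw $i$ uniformly from $\{1,\dots,m\}$
\State $(x,y)\gets\big(x-\alpha v_iu_i^Ty,\ \
y+\alpha(u_iv_i^T(x-x_{j-1})+g-sy)\big)$
\EndFor
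\State $x_j=x$
\EndFor
\State Output $\proj x_k$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}
The bounds involve the following quantities, which are finite for every system.
\begin{itemize}
\item The spectrum enters through $t=\tr(H^{-2})$, which lies in
$[\mu^{-2},n\mu^{-2}]$.
\item The size of the entries is measured by the least $K$ such that
\begin{equation}\label{eq:K}
\frac1m\sum_ia_{il}^2\,a_ia_i^T\preceq KH\qquad(l=1,\dots,n).
\end{equation}
Always $K\le\max_{i,l}a_{il}^2$, and $K=O(1)$ for tall standardized Gaussian
matrices (Lemma~\ref{lem:gauss}). The $(l,l)$ entry of~\eqref{eq:K} and the
Cauchy--Schwarz inequality give the first two bounds below. Chebyshev's sum
inequality gives the third:
\begin{equation}\label{eq:Kfacts}
\frac1m\sum_ia_{il}^4\le K^2,\qquad H_{ll}\le K,\qquad
\tr(H^{-1})\le\frac{\tr H}n\,t\le Kt .
\end{equation}
\item The size of the residual is $\sigma=(\frac1m\sum_ir_i^4)^{1/4}$. It is zero
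for consistent systems.
\item For comparison with~\eqref{eq:MN}, let
$G_0=\frac{2B}{mp^2}\sum_i\|a_i\|^4+\frac2{mp}\sum_i\|a_i\|^2b_i^2$. Note that
$G_0\le G$ and $G_0\le CpG$.
\end{itemize}

\begin{theorem}\label{thm:main}
Consider~\eqref{eq:problem} with any $A$ of full column rank, any $b$ and any
$p\in(0,1]$. If $0<s\le1/(4\sqrt t)$, then for every $k\ge0$ Algorithm~\ref{alg}
satisfies
\[
\E\|\proj x_k-\xs\|^2\le\frac{4B}{2^k}+\frac Cm\min\left\{
\sqrt{1-p}\,\Big(\frac{K^2B}{p^2}+\frac{K\sigma^2}p\Big)\tr(H^{-2}),\ \
\frac{G_0}{\mu^2}\right\}.
\]
\end{theorem}

The choice $s=\mu/(4\sqrt n)$ is always admissible, so the method needs no more
prior knowledge than mSGD. The second term in the minimum improves on~\eqref{eq:MN}
at $k=m$ by a factor of order $(\log m)/p$, for every system. The first term is the
main gain. For entries of order one it replaces $n^2/\mu^2$ by $\tr(H^{-2})$, which
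is smaller by a factor between $n$ and $n^2$. The next theorem shows that this term
is optimal, spectrum by spectrum.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $p\le1/2$,
$n\ge C_0$, $C_0n\log n\le m\le p^{-n/100}$, $B>0$ and $\bar\sigma\ge0$. Let
$0<\lambda_1\le\dots\le\lambda_n$ have mean $1$, and suppose that at least half of
them are at least $1/10$. Let $\mathcal C$ be the set of $m\times n$ systems with
\[
K\le C_0,\qquad\sigma\le\bar\sigma,\qquad\|\xs\|^2\le B,\qquad
\lambda_j/C_0\le\lambda_j(H)\le C_0\lambda_j\quad(j=1,\dots,n),
\]
where eigenvalues are in increasing order. Then, up to absolute constants,
\[
\inf_{\check x}\ \sup_{(A,b)\in\mathcal C}\E\|\check x-\xs\|^2\ \asymp\
\min\Big\{B,\ \Big(\frac B{p^2}+\frac{\bar\sigma^2}p\Big)
\frac1m\sum_{j=1}^n\lambda_j^{-2}\Big\}.
\]
The infimum is over all, possibly randomized, functions of $(\tilde A,D,b)$.
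Algorithm~\ref{alg} attains this rate.
\end{theorem}

The lower half of the spectrum is unrestricted, so the condition number may be
arbitrarily large. Consistent systems are included. An exponential upper limit on
$m$ is to be expected, since complete rows become plentiful when $m\gg p^{-n}$.
Theorem~\ref{thm:main} immediately gives the number of rows and epochs needed for a
given tolerance.

\begin{corollary}
Let $0<\epsilon\le B$ and $0<s\le1/(4\sqrt t)$. Algorithm~\ref{alg} has mean
squared error at most $\epsilon$ provided that
\[
m\ge C\Big(\frac{K^2B}{p^2}+\frac{K\sigma^2}p\Big)\frac{\tr(H^{-2})}\epsilon
\qquad\text{and}\qquad k\ge\log_2\frac{8B}\epsilon .
\]
\end{corollary}

\begin{remark}
An epoch costs one pass and $T$ single-row updates, where
$\E T\le361+\frac{1440}{p^2s^2m}\sum_i\|a_i\|^4$. The optimality above concerns the
accuracy obtained from $m$ rows. We do not claim that the running time is optimal.
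\end{remark}

Part of the improvement holds for mSGD itself. With its original step sizes, rows
may be reused, the logarithm disappears, and $G$ becomes $G_0$.

\begin{proposition}\label{prop:msgd}
Run~\eqref{eq:msgd} on the fixed matrix $\tilde A$, sampling rows with replacement,
with $x_1\in\W$ and $\alpha_k=1/(\mu k)$. For every $k\ge1$,
\[
\E\|x_{k+1}-\xs\|^2\le\frac{2G_0}{\mu^2}\Big(\frac1k+\frac{1-p^2}m\Big).
\]
\end{proposition}

\textbf{Recovering the complete-data case.} If $p=1$, then $U=V=A$ and the second
term in Theorem~\ref{thm:main} vanishes. The iterates converge linearly to $\xs$,
whether or not the system is consistent.

\section{An Example}\label{sec:example}
We now show that the gain in Theorem~\ref{thm:main} cannot be obtained by
minimizing~\eqref{eq:Ftilde} more accurately. The comparison is analytic; we report
no numerical experiments. Let $p=1/2$ and $e=\one/\sqrt n$. Draw the rows of $A$
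independently from $N(0,\Gamma)$, where
\[
\Gamma=I-(1-n^{-1/2})\,ee^T .
\]
Thus there is one approximate linear relation among the columns. Let $\xs=e/2$ and
$b=A\xs$, and let $\W$ be the unit ball.

\begin{proposition}\label{prop:example}
Let $n\to\infty$ with $m/(n\log n)\to\infty$ and $m=o(n^{3/2})$.
\begin{enumerate}
\item[(a)] The error of Algorithm~\ref{alg} with $s=1/(23\sqrt n)$ and
$k\to\infty$ tends to zero in probability.
\item[(b)] With probability tending to one, every minimizer of $\tilde F$ over $\W$
is at distance at least $1/2$ from $\xs$. Moreover,
$\|\tilde H^{-1}\tilde h-\xs\|\ge1/2-o_P(1)$.
\end{enumerate}
\end{proposition}

In this range both standard debiased estimators are asymptotically no better than
the zero vector. Here $G\asymp n^2$ and $\mu^{-2}\asymp n$, so~\eqref{eq:MN} is
informative only beyond $n^3$ rows. The bound stated in \cite[Theorem~4]{SBDJ},
with squared row norms of order $n$ and converted by strong convexity, needs
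$n^{5/2}$ rows.

\section{Conclusion}\label{sec:conclusion}
Splitting one mask into two leads to a nonsymmetric system that can be solved row
by row. Its solution has minimax error for~\eqref{eq:problem}, governed by
$\tr(H^{-2})$. We have not determined the optimal rate as $p\to1$, or for nearly
low-rank matrices, where imputation may help.

\section{Appendix}
Lemma~\ref{lem:det} is a general bound for random determinants.
Lemma~\ref{lem:cramer} applies it to Cramer's rule, and Lemma~\ref{lem:stat}
deduces that $\hat x=\hat H^{-1}\hat h$ is close to $\xs$. Lemma~\ref{lem:opt}
shows that the iterates converge to $\hat x$. The main results are proved
afterwards.

\begin{lemma}\label{lem:det}
Let $R\in\R^{d\times d'}$ be fixed. Let $Z\in\R^{d'\times d}$ have independent
centered entries with variances $S_{ij}$, and put $P=R^{\circ2}S$. Suppose that
$\tr(P^\ell)\le\tau^\ell$ for all $\ell\ge1$. Then the part $\Delta_k$ of
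$\det(I+RZ)$ that is homogeneous of degree $k$ in $Z$ satisfies
$\E\Delta_k^2\le(3\tau)^k$.
\end{lemma}

\begin{proof}
Expansion in principal minors and the Cauchy--Binet formula give
$\Delta_k=\sum_{|I|=|J|=k}\det R_{JI}\det Z_{IJ}$. Distinct multilinear monomials
in the entries of $Z$ are orthogonal. Summing over positions $\omega_v=(i_v,j_v)$
of $Z$, we get
\begin{equation}\label{eq:second}
\E\Delta_k^2=\frac1{k!}\sum_{\omega_1,\dots,\omega_k}
\big(\det[R_{j_ui_v}]_{u,v=1}^k\big)^2\prod_{v=1}^kS_{i_vj_v}.
\end{equation}
Tuples with a repeated row or column index contribute zero.

The spectral radius of $P$ equals $\limsup_\ell(\tr P^\ell)^{1/\ell}\le\tau$. Fix
$\tau'>\tau$ and put $w=\sum_{\ell\ge0}(P/\tau')^\ell\one$. Then $w\ge\one$ and
$Pw\le\tau'w$. Define a nonnegative matrix indexed by positions,
\[
\psi\big((i',j'),(i,j)\big)=R_{j'i}^2\,S_{ij}\,w_j/w_{j'} .
\]
Its row sums are $(Pw)_{j'}/w_{j'}\le\tau'$, and $\tr\psi^\ell=\tr P^\ell$. Apply
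Hadamard's inequality to the columns of $[R_{j_ui_v}/\sqrt{w_{j_u}}]$. It bounds
the summand in~\eqref{eq:second} by
\[
\prod_{v=1}^k\sum_{u=1}^k\psi(\omega_u,\omega_v)
=\sum_{\phi}\prod_{v=1}^k\psi(\omega_{\phi(v)},\omega_v),
\]
where $\phi$ ranges over all maps from $\{1,\dots,k\}$ to itself.

Fix $\phi$ and sum over the positions. If $v$ is not in the image of $\phi$, then
$\omega_v$ occurs in one factor only, whose sum over $\omega_v$ is at most $\tau'$.
Delete $v$ and repeat until the remaining map is a permutation. Each cycle of
length $\ell$ then contributes $\tr\psi^\ell\le\tau^\ell$. So each $\phi$
contributes at most $(\tau')^k$, and
$\E\Delta_k^2\le k^k(\tau')^k/k!\le(3\tau')^k$. Let $\tau'\downarrow\tau$.
\end{proof}

The entries of $\hat H$ are dependent, so we pass to a larger matrix whose noise
has independent entries. In the next two lemmas assume $p<1$, and put
\[
q=\frac{1-\pi}\pi,\qquad\gamma=qK,\qquad
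\eta=\frac{\gamma\tr(H^{-1})+\gamma^2t}m .
\]
A bar over $A,U,V,b,r$ denotes division by $\sqrt m$. With the orthogonal projector
$\Pi=\bar AH^{-1}\bar A^T$, define
\[
\mathcal A=\begin{pmatrix}-I&\bar A\\ \bar A^T&0\end{pmatrix},\quad
R=\mathcal A^{-1}=\begin{pmatrix}\Pi-I&\bar AH^{-1}\\
H^{-1}\bar A^T&H^{-1}\end{pmatrix},\quad
Z=\begin{pmatrix}0&\bar V-\bar A\\(\bar U-\bar A)^T&0\end{pmatrix}.
\]
The entries of $Z$ are independent and centered. Their variances form the matrix
$S=\big(\begin{smallmatrix}0&\Sigma\\ \Sigma^T&0\end{smallmatrix}\big)$, where
$\Sigma_{il}=qa_{il}^2/m$. Taking Schur complements shows that
$\Delta:=\det(I+RZ)=\det\hat H/\det H$.

\begin{lemma}\label{lem:cramer}
Suppose that $\eta\le1/600$. For a fixed $y=(y',y'')\in\R^m\times\R^n$, let $Y$
consist of the last $n$ coordinates of $\adj(I+RZ)y$, and let
$\nu=t\,\|\Sigma^T(y')^{\circ2}\|_\infty$. Then
\[
\E(\Delta-1)^2\le C\eta,\qquad\E\|Y-y''\|^2\le C(\eta\|y''\|^2+\nu).
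\]
\end{lemma}

\begin{proof}
\emph{Step 1: blocks.} Let $\Lambda_+=\binom\Sigma0$ and $\Lambda_-=\binom0{I_n}$,
so that $S=\Lambda_+\Lambda_-^T+\Lambda_-\Lambda_+^T$. For signs
$\varepsilon,\varepsilon'$ define the nonnegative $n\times n$ matrix
$X_{\varepsilon\varepsilon'}=\Lambda_{-\varepsilon}^TR^{\circ2}
\Lambda_{\varepsilon'}$. Let $f_j=\gamma(H^{-1})_{jj}/m$, so that
$\sum_jf_j\le\eta$. We claim that
\begin{equation}\label{eq:blocks}
X_{++}\le f\one^T,\qquad X_{--}\le\one f^T,\qquad
X_{-+}\le\frac{\gamma^2}m\one\one^T,\qquad X_{+-}=(H^{-1})^{\circ2}.
\end{equation}
Indeed, \eqref{eq:K} gives
$(X_{++})_{jl}=\frac q{m^2}\sum_ia_{il}^2(a_i^TH^{-1}e_j)^2\le f_j$, and
$X_{--}=X_{++}^T$. Next, $X_{-+}=\Sigma^T(I-\Pi)^{\circ2}\Sigma$. The middle factor
is symmetric and nonnegative with row sums $1-\Pi_{ii}\le1$, so its norm is at most
one. By~\eqref{eq:Kfacts}, each column of $\Sigma$ has squared norm at most
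$\gamma^2/m$. This proves the third bound, and the last identity is immediate.

Attach the $\ell_1$ norm to the sign $+$ and the $\ell_\infty$ norm to the sign
$-$. View $X_{\varepsilon\varepsilon'}$ as a map from the norm $\varepsilon'$ to
the norm $\varepsilon$. The four right sides in~\eqref{eq:blocks} then have
operator norms at most $\eta$, $\eta$, $\gamma^2/m$ and $t$. The product of the
last two is at most $\eta$.

\emph{Step 2: traces and paths.} Let $P=R^{\circ2}S$ and $\tau=2\sqrt\eta$.
Expanding $S$ gives
\[
\tr P^\ell=\sum_{\varepsilon_1,\dots,\varepsilon_\ell}
\tr(X_{\varepsilon_1\varepsilon_2}X_{\varepsilon_2\varepsilon_3}\cdots
X_{\varepsilon_\ell\varepsilon_1}).
\]
Replace each factor by its bound in~\eqref{eq:blocks}. Every product has a factor
other than $X_{+-}$, so it now has rank at most one. Its trace is therefore at most
its operator norm. The factors $X_{+-}$ and $X_{-+}$ occur equally often, so each
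term is at most $\eta^{\ell/2}$. Hence
\begin{equation}\label{eq:traces}
\tr P^\ell\le\tau^\ell\quad(\ell\ge1),\qquad\text{and also}\quad\tr P\le2\eta .
\end{equation}
Let $w=\Lambda_-\one$. For $\ell\ge1$,
\[
w^TP^\ell y^{\circ2}=\sum_{\varepsilon_1,\dots,\varepsilon_\ell}
\one^TX_{+\varepsilon_1}X_{\varepsilon_1\varepsilon_2}\cdots
X_{\varepsilon_{\ell-1}\varepsilon_\ell}\,\Lambda_{-\varepsilon_\ell}^Ty^{\circ2}.
\]
If $\varepsilon_\ell=+$, the last vector has $\ell_1$ norm $\|y''\|^2$, and the
term is at most $\eta^{\ell/2}\|y''\|^2$. If $\varepsilon_\ell=-$, the last vector
has $\ell_\infty$ norm $\nu/t$ and there is one unpaired factor $X_{+-}$. The term
is then at most $\eta^{(\ell-1)/2}\nu$. With $\chi=\|y''\|^2+\nu/\sqrt\eta$, we
obtain
\begin{equation}\label{eq:paths}
w^TP^\ell y^{\circ2}\le\chi\tau^\ell\quad(\ell\ge0),\qquad\text{and also}\quad
w^TPy^{\circ2}\le\eta\|y''\|^2+\nu .
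\end{equation}

\emph{Step 3: the denominator.} Parts of different degrees are orthogonal, and
$\Delta_1=\tr(RZ)$ has second moment $\tr P$. By Lemma~\ref{lem:det}
and~\eqref{eq:traces},
$\E(\Delta-1)^2\le2\eta+\sum_{k\ge2}(6\sqrt\eta)^k\le C\eta$.

\emph{Step 4: the numerator.} By continuity in $y$ we may assume $\chi>0$. Let
$\xi$ be independent of $Z$, with independent centered entries of variances
$(\tau/\chi)w_j$. Then
\[
\det\Big(I+\begin{pmatrix}R&y\end{pmatrix}\binom Z{\xi^T}\Big)
=\Delta+\xi^T\adj(I+RZ)y .
\]
For this determinant, the matrix in Lemma~\ref{lem:det} is
$P'=P+(\tau/\chi)y^{\circ2}w^T$. Expand $\tr(P')^\ell$ into $2^\ell$ terms. One is
$\tr P^\ell$. Each of the others is a product of factors
$(\tau/\chi)w^TP^jy^{\circ2}\le\tau^{j+1}$ whose exponents $j+1$ sum to $\ell$. So
$\tr(P')^\ell\le(2\tau)^\ell$.

Let $Y_k$ be the degree $k$ part of $Y$. The degree $k+1$ part of the enlarged
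determinant has second moment $\E\Delta_{k+1}^2+(\tau/\chi)\E\|Y_k\|^2$.
Lemma~\ref{lem:det} thus gives $\E\|Y_k\|^2\le6\chi(12\sqrt\eta)^k$. Since
$12\sqrt\eta\le1/2$,
\[
\sum_{k\ge2}\E\|Y_k\|^2\le C\eta\chi\le C(\eta\|y''\|^2+\nu).
\]
Finally, $Y_0=y''$, and $Y_1$ is the last block of $\tr(RZ)y-RZy$. Therefore
$\E\|Y_1\|^2\le2\|y''\|^2\tr P+2w^TPy^{\circ2}\le6\eta\|y''\|^2+2\nu$.
\end{proof}

\begin{lemma}\label{lem:stat}
Suppose that $\eta\le1/600$. There is an event $\mathcal G$, determined by $U$ and
$V$, on which $\hat H$ is invertible with $\|\hat H^{-1}\|\le4\sqrt t$, and such
that
\[
\Pr(\mathcal G^c)\le C\eta,\qquad
\E\big[\|\hat x-\xs\|^2\,1_{\mathcal G}\big]\le C(\eta B+\gamma\sigma^2t/m).
\]
\end{lemma}

\begin{proof}
If $\Delta\ne0$, then $Y/\Delta$ is the last block of
$(\mathcal A+Z)^{-1}\mathcal Ay$.

First take $y=(\bar AH^{-1}e_j,H^{-1}e_j)$. Then $\mathcal Ay=(0,e_j)$, so
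$Y/\Delta=\hat H^{-1}e_j$. The vector $\Sigma^T(y')^{\circ2}$ is column $j$ of
$X_{--}$, so $\nu\le tf_j$. Let $\mathcal Y$ be the matrix whose columns are these
$n$ vectors $Y$. Summing Lemma~\ref{lem:cramer} over $j$ gives
$\E\|\mathcal Y-H^{-1}\|_F^2\le C\eta t$. Define
\[
\mathcal G=\{|\Delta-1|\le1/2\}\cap\{\|\mathcal Y-H^{-1}\|_F^2\le t\}.
\]
Markov's inequality gives $\Pr(\mathcal G^c)\le C\eta$. On $\mathcal G$ we have
$\|\hat H^{-1}\|\le2\|\mathcal Y\|_F\le4\sqrt t$.

Now take $y=(\bar r,\xs)$. Since $A^Tr=0$, we have $\mathcal Ay=(\bar b,0)$, so
$Y/\Delta=\hat x$. By the Cauchy--Schwarz inequality and~\eqref{eq:Kfacts},
$\nu=t\max_l\frac q{m^2}\sum_ia_{il}^2r_i^2\le\gamma\sigma^2t/m$. On $\mathcal G$,
\[
\|\hat x-\xs\|=\Delta^{-1}\|(Y-\xs)-(\Delta-1)\xs\|
\le2\|Y-\xs\|+2|\Delta-1|\sqrt B .
\]
Square this and apply Lemma~\ref{lem:cramer}.
\end{proof}

\begin{lemma}\label{lem:opt}
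If $\hat H$ is invertible and $s\|\hat H^{-1}\|\le1$, then
$\E[\|x_k-\hat x\|^2\mid U,V]\le2^{-k}\|\hat x\|^2$.
\end{lemma}

\begin{proof}
Condition on $U$, $V$ and the start of epoch $j$. Put $z=(x-\hat x,y)$ and
$z_0=(x_{j-1}-\hat x,0)$, and define
\[
\mathcal M_i=\begin{pmatrix}0&v_iu_i^T\\-u_iv_i^T&sI\end{pmatrix},\quad
\mathcal M=\begin{pmatrix}0&\hat H^T\\-\hat H&sI\end{pmatrix},\quad
Q=\begin{pmatrix}I&-\frac s2\hat H^{-1}\\-\frac s2\hat H^{-T}&I\end{pmatrix}.
\]
Then $\frac12I\preceq Q\preceq\frac32I$, and direct multiplication gives
$Q\mathcal M+\mathcal M^TQ=sQ$. An inner step is $z^+=z-\alpha d$ with
$d=\mathcal M_iz-(\mathcal M_i-\mathcal M)z_0$. Write $\E_i$ for the average over
$i$, so that $\E_id=\mathcal Mz$. The choice of $L$ gives
$\E_i\|\mathcal M_iz'\|^2\le4L^2\|z'\|^2$ for every $z'$. Hence
$\E_i\|d\|^2\le8L^2(\|z\|^2+\|z_0\|^2)$. With $\|z\|_Q^2=z^TQz$ and
$12\alpha^2L^2=\alpha s/10$,
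\[
\E_i\|z^+\|_Q^2=(1-\alpha s)\|z\|_Q^2+\alpha^2\E_i\|d\|_Q^2
\le(1-0.8\,\alpha s)\|z\|_Q^2+0.1\,\alpha s\|z_0\|^2 .
\]
We have $\|z_0\|_Q=\|z_0\|$ and $\alpha sT\ge3$. After $T$ steps, therefore,
$\E\|z\|_Q^2\le(\exp(-2.4)+\frac18)\|z_0\|^2\le\frac14\|z_0\|^2$. It follows that
$\E\|x_j-\hat x\|^2\le\frac12\|x_{j-1}-\hat x\|^2$. Iterate from $x_0=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $\mathcal G$ be any event determined by $U,V$ on which
$\|\hat H^{-1}\|\le4\sqrt t$. The projection does not increase the distance to
$\xs$, and the squared error of the output never exceeds $4B$. Lemma~\ref{lem:opt}
and $\|\hat x\|^2\le2B+2\|\hat x-\xs\|^2$ give
\begin{equation}\label{eq:assemble}
\E\|\proj x_k-\xs\|^2\le\frac{4B}{2^k}
+6\,\E\big[\|\hat x-\xs\|^21_{\mathcal G}\big]+4B\,\Pr(\mathcal G^c).
\end{equation}
If $p=1$, then $\hat H=H$ and $\hat x=\xs$, and we are done. Let $p<1$. If
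$\eta\le1/600$, Lemma~\ref{lem:stat} bounds the last two terms by
$C(\eta B+\gamma\sigma^2t/m)$. Otherwise the error is at most $4B\le C\eta B$.
By~\eqref{eq:Kfacts}, $\eta\le(q+q^2)K^2t/m$. Since $q\le2\sqrt{1-p}/p$ and
$1+q\le2/p$, the first bound in the minimum follows.

For the second bound, independence gives
\[
\E\|\hat H-H\|_F^2\le\frac{\sum_i\|a_i\|^4}{\pi^2m^2},\qquad
\E\|\hat h-h\|^2\le\frac{\sum_i\|a_i\|^2b_i^2}{\pi m^2}.
\]
Take $\mathcal G=\{\|\hat H-H\|\le\mu/2\}$. On this event
$\|\hat H^{-1}\|\le2/\mu\le4\sqrt t$ and
$\hat x-\xs=\hat H^{-1}(\hat h-h-(\hat H-H)\xs)$. Together with Markov's
inequality, this bounds the last two terms of~\eqref{eq:assemble} by
$CG_0/(\mu^2m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We use two standard consequences of Gaussian comparison and
concentration~\cite{V}. Let $\Phi$ be an $m\times n$ standard Gaussian matrix with
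$m\ge n$, let $M$ be fixed, and let $u>0$. Each of the inequalities
\begin{equation}\label{eq:gordon}
\|M\Phi\|\le\|M\|_F+(\sqrt n+u)\|M\|,\qquad
\sigma_{\min}(\Phi)\ge\sqrt m-\sqrt n-u
\end{equation}
fails with probability at most $\exp(-u^2/2)$.

\begin{lemma}\label{lem:gauss}
Let $A$ have independent $N(0,\Gamma)$ rows, where $\Gamma\succ0$ and
$\Gamma_{ll}\le2$ for all $l$. Suppose that $m\ge n\max\{16,\log m\}$. Except with
probability $(n+2)\exp(-n/2)+98n/m$, we have
$\Gamma/4\preceq H\preceq4\Gamma$ and $K\le648$.
\end{lemma}

\begin{proof}
Write $A=\Phi\Gamma^{1/2}$. The bounds on $H$ follow from~\eqref{eq:gordon} with
$u=\sqrt n$. Column $l$ of $A$ equals $\sqrt{\Gamma_{ll}}\,g$, where $g=\Phi z$ for
a fixed unit vector $z$. By Chebyshev's inequality and the Gaussian tail bound,
$\sum_ig_i^4\le4m$ and $\|g\|_\infty^2\le6\log m$, except with probability $98/m$.
In $\Phi=gz^T+\Phi(I-zz^T)$ the second term is independent of $g$. So, except with
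further probability $\exp(-n/2)$,
\[
\|\diag(g)\Phi\|\le\Big(\sum_ig_i^4\Big)^{1/2}+\|g\|+2\sqrt n\,\|g\|_\infty
\le9\sqrt m .
\]
The left side of~\eqref{eq:K} is then at most $162\,\Gamma\preceq648H$. Take a
union bound over $l$.
\end{proof}

The next lemma is the known existence of erasure-robust frames~\cite{FM,Wang}. We
include a proof.

\begin{lemma}\label{lem:frame}
There is an absolute $c_1\in(0,1/4]$ with the following property. For $N$ large and
$d\le N/8$, some $W\in\R^{N\times d}$ with orthonormal columns satisfies
$(I-WW^T)_{OO}\succeq c_1I$ for all index sets $O$ with $|O|\le3N/4$.
\end{lemma}

\begin{proof}
Let $\Phi$ be an $N\times d$ standard Gaussian matrix and let $\delta<1/14$. A
chi-square variable with $k$ degrees of freedom is at most $xk$ with probability at
most $(3x)^{k/2}$. So for a unit vector $z$ and a set $J$ of $\lceil N/4\rceil$
rows, $\Pr(\|\Phi_Jz\|\le4\delta\sqrt N)\le(14\delta)^{N/4}$. Take a union bound
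over $J$ and over a $\delta$-net of the sphere. The total is at most
$2^N(3/\delta)^{N/8}(14\delta)^{N/4}$, which is below $1/2$ for a small absolute
$\delta$. Also $\|\Phi\|\le3\sqrt N$ with probability above $1/2$.

Hence some $\Phi$ satisfies
$\|\Phi_Jz\|\ge\delta\sqrt N\|z\|\ge\frac\delta3\|\Phi z\|$ for all $z$ and $J$.
For $W=\Phi(\Phi^T\Phi)^{-1/2}$ and $|O|\le3N/4$, this gives
$\|W_O\|^2\le1-\delta^2/9$. Take $c_1=\delta^2/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $t_\lambda=\sum_j\lambda_j^{-2}$. For the upper bound, let $\W$ be the ball
of radius $\sqrt B$ and apply Theorem~\ref{thm:main} with
$s=1/(4C_0\sqrt{t_\lambda})$ and $k$ large. The error is also at most $4B$.

For the lower bound we apply Assouad's argument to two families of random systems.
As in~\cite{WWBS,RB}, the first family varies the covariance and the solution
together. Let $c_2=c_1^2/32$. An absolute constant $\epsilon\le1/4$ is chosen in
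Step~4, and $C_0$ is chosen last.

\emph{Step 1: the families.} Let $N=\lfloor n/10\rfloor$ and
$d=\lfloor N/8\rfloor$, and take $W=(w_1,\dots,w_d)$ from Lemma~\ref{lem:frame}.
Fewer than $n/4$ of the $\lambda_j$ exceed $4$. So $\lambda_d\le4$, and we can
select $2N-d$ indices $j>d$ with $\lambda_j\in[1/10,4]$. Let $H_3$ be a symmetric
matrix with constant diagonal whose eigenvalues are the other $n-2N$ values
$\lambda_j$ with $j>d$. It exists by the Schur--Horn theorem, and its diagonal
entries are at most $5/4$. For $j\le d$ put $\ell_j=\epsilon\lambda_j\le1$, and set
\[
H_1=I-WW^T+\sum_{j\le d}\ell_jw_jw_j^T,\qquad
t_0=\sum_{j\le d}\ell_j^{-2}\ge\frac dn\,\frac{t_\lambda}{\epsilon^2}
\ge\frac{t_\lambda}{100\epsilon^2}.
\]
For $\omega\in\{\pm1\}^d$ let $\theta=\kappa\sum_j\omega_j\ell_j^{-1}w_j$, with
$\kappa>0$ given below. Then $\|\theta\|^2=\kappa^2t_0$ and
$H_1\theta=\kappa\sum_j\omega_jw_j$, and $\theta^TH_1\theta$ does not depend on
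$\omega$.

Let $e=\one/\sqrt N$. Each row $a$ and its right-hand side $b$ are generated
independently, from independent variables $z_1\sim N(0,H_1)$, $z_2\sim N(0,I_N)$,
$z_3\sim N(0,H_3)$, $\zeta\sim N(0,I_N-ee^T)$ and $\beta\sim N(0,1)$.
\begin{itemize}
\item \emph{Family I.} Let $\rho^2=B/2$ and
$\kappa^2=c_2\min\{1/(mp^2),1/t_0\}$. Set
\[
a=\big(z_1,\ \zeta+(\beta-\theta^Tz_1)e,\ z_3\big),\qquad b=\rho\beta,\qquad
x_\omega=\rho(\theta,e,0).
\]
Then $a^Tx_\omega=b$, so the system is consistent.
\item \emph{Family II}, used only if $\bar\sigma>0$. Let
$\rho^2=\min\{\bar\sigma^2/20,\,Bmp/t_0\}$ and $\kappa^2=c_2/(mp)$. Set
\[
a=(z_1,z_2,z_3),\qquad b=\rho(\theta^Tz_1+\beta),\qquad
x_\omega=\rho(\theta,0,0).
\]
\end{itemize}
Put $\mathcal R=\rho^2\kappa^2t_0$. In the two families it equals, respectively,
\[
\frac{c_2}2\min\Big\{B,\frac{Bt_0}{mp^2}\Big\}\qquad\text{and}\qquad
c_2\min\Big\{B,\frac{\bar\sigma^2t_0}{20\,mp}\Big\}.
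\]
It therefore suffices to show, for each family, that the minimax risk is at least
$\mathcal R/512$.

\emph{Step 2: neighbors are hard to distinguish.} Call a mask good if each row has
at most $3N/4$ observed entries in each of its first two blocks. For $p\le1/2$ we
have $\frac34\log\frac3{4p}+\frac14\log\frac1{4(1-p)}\ge\frac16\log\frac1p$,
because the difference decreases in $p$ and is positive at $1/2$. By Chernoff's
bound, the mask is bad with probability at most $2mp^{N/6}\le1/4$.

Fix a good mask. In Family~I, $\beta$ is observed, and we may subtract $\beta e$
from the second block. Apart from independent variables whose law is free of
$\omega$, a row then consists of the observed coordinates of
\[
(z_1,\ \zeta-e\,\theta^Tz_1)\ \text{ in Family I},\qquad
(z_1,\ \beta+\theta^Tz_1)\ \text{ in Family II}.
\]
This vector is the sum of $((I-WW^T)z_1,\zeta)$, respectively
$((I-WW^T)z_1,\beta)$, and an independent linear function of $W^Tz_1$. By
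Lemma~\ref{lem:frame} and $(I-ee^T)_{OO}\succeq I/4$, its observed part has
covariance at least $c_1I$.

Centered Gaussians with covariances $\Omega,\Omega'\succeq c_1I$ have symmetrized
Kullback--Leibler divergence
\[
\tfrac12\tr\big(\Omega^{-1}(\Omega-\Omega')(\Omega')^{-1}(\Omega-\Omega')\big)
\le\|\Omega-\Omega'\|_F^2/(2c_1^2).
\]
Flipping $\omega_j$ changes only the off-diagonal blocks of the covariance. The
change is $\pm2\kappa w_je^T$ in Family~I and $\pm2\kappa w_j$ in Family~II. So for
one row, the mean of $\|\Omega-\Omega'\|_F^2$ over all masks is $8\kappa^2p^2$,
respectively $8\kappa^2p$. The sum over the $m$ rows is at most $8c_2$. By the
inequalities of Pinsker and Jensen, the two laws of $(\tilde A,D,b)$ are at total
variation distance at most $1/4+\sqrt{2c_2}/c_1=1/2$.

\emph{Step 3: estimating $x_\omega$.} Draw $\omega$ uniformly. Given an estimator
$\check x$, let $\check\omega_j\in\{\pm1\}$ be the sign of the inner product of its
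first block with $w_j$. Step~2 gives $\Pr(\check\omega_j\ne\omega_j)\ge1/4$. The
variable
\[
\Xi=\rho^2\kappa^2\sum_j\ell_j^{-2}\,1\{\check\omega_j\ne\omega_j\}
\le\|\check x-x_\omega\|^2
\]
lies in $[0,\mathcal R]$ and has mean at least $\mathcal R/4$. Hence
$\Pr(\|\check x-x_\omega\|^2\ge\mathcal R/8)\ge1/8$.

\emph{Step 4: passing to fixed systems.} We claim that, with probability at least
$15/16$,
\begin{equation}\label{eq:member}
(A,b)\in\mathcal C\qquad\text{and}\qquad\|\xs-x_\omega\|^2\le\mathcal R/32 .
\end{equation}
The rows have covariance $\Gamma=J\diag(H_1,I_N,H_3)J^T$. In Family~I we have
$\|J-I\|=\|\theta\|\le1/2$, and in Family~II we have $J=I$. In both,
$\Gamma_{ll}\le2$, and $\lambda_j(\Gamma)/\lambda_j$ lies between positive
constants that depend only on $\epsilon$. For $C_0$ large, Lemma~\ref{lem:gauss}
gives the conditions on $K$ and on the spectrum, except with probability $1/50$. In
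Family~I we have $\xs=x_\omega$, $\sigma=0$ and $\|x_\omega\|^2\le B$, which proves
the claim.

In Family~II, conditionally on $A$, each $r_i$ is centered Gaussian with variance
at most $\rho^2$. So $\E\sigma^4\le3\rho^4$ and $\Pr(\sigma>\bar\sigma)\le3/400$.
Chebyshev's sum inequality gives $\sum_j\lambda_j^{-1}\le t_\lambda$, so
$\tr\Gamma^{-1}\le t_\lambda/\epsilon\le100\epsilon t_0$. On the event of
Lemma~\ref{lem:gauss},
\[
\E\big[\|\xs-x_\omega\|^2\mid A\big]=\frac{\rho^2\tr H^{-1}}m
\le\frac{400\epsilon\rho^2t_0}m\le\frac{400\epsilon}{c_2}\,\mathcal R .
\]
Choose $\epsilon$ so small that $\|\xs-x_\omega\|^2\le\mathcal R/32$ with
conditional probability at least $0.99$. In that case
$\|\xs\|^2\le4\mathcal R\le B$. The three failure probabilities sum to less than
$1/16$, which proves~\eqref{eq:member}.

By Step~3 and the triangle inequality, with probability at least $1/16$ the system
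lies in $\mathcal C$ and $\|\check x-\xs\|^2\ge\mathcal R/32$. The mask is
independent of $(A,b)$, so the supremum of the risk over $\mathcal C$ is at least
$\mathcal R/512$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:msgd}}
\begin{proof}
Define
\[
\hat G=\frac2m\sum_i\Big(B\|M_i\|_F^2+\frac{b_i^2\|\tilde a_i\|^2}{p^2}\Big),
\qquad\beta^2=2B\|\tilde H-H\|_F^2+2\|\tilde h-h\|^2 .
\]
The $(j,l)$ entry of $M_i$ has mean $a_{ij}a_{il}$ and second moment at most
$a_{ij}^2a_{il}^2/p^2$. The entry $\tilde a_{ij}/p$ has mean $a_{ij}$ and second
moment $a_{ij}^2/p$. Hence $\E\hat G\le G_0$ and $\E\beta^2\le(1-p^2)G_0/m$.

Condition on $D$. At any $x\in\W$, the step direction has second moment at most
$\hat G$, and its mean is within $\beta$ of $H(x-\xs)$. Let
$d_k=\E[\|x_k-\xs\|^2\mid D]$. Expanding the square and using
$2\beta u\le\mu u^2/2+2\beta^2/\mu$, we get
\[
d_{k+1}\le\Big(1-\frac3{2k}\Big)d_k+\frac{2\beta^2}{\mu^2k}
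+\frac{\hat G}{\mu^2k^2}.
\]
We claim that $d_{k+1}\le2\beta^2/\mu^2+2\hat G/(\mu^2k)$. For $k=1$ this holds
because the coefficient of $d_1$ is negative. For $k\ge2$ it follows by induction,
since $(1-\frac3{2k})\frac2{k-1}+\frac1{k^2}\le\frac2k$. Now average over $D$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}
\begin{proof}
By Lemma~\ref{lem:gauss}, with probability tending to one we have $K\le648$ and
$t\le16\tr\Gamma^{-2}\le32n$. Theorem~\ref{thm:main} then bounds the conditional
mean squared error by $2^{2-k}+Cn/m$. This proves~(a).

For (b), probabilities are over both $A$ and $D$. Given the mask, each
$z^T\tilde a_i$ with $\|z\|=1$ is centered Gaussian with variance at most one. So
the $\tilde a_i$ are i.i.d.\ and sub-Gaussian with an absolute constant. Their
sample second moment matrix is therefore within $O_P(\sqrt{n/m})$ of its mean in
spectral norm \cite[Remark~5.40]{V12}. Hence
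$\|\tilde H-\Gamma\|=O_P(\sqrt{n/m})$.

The vectors $\xi_i=(M_i-\Gamma)e$ are i.i.d.\ and centered. For unit $z$,
\[
z^TM_ie=4(z^T\tilde a_i)(e^T\tilde a_i)
-\frac2{\sqrt n}\sum_jz_j\tilde a_{ij}^2 ,
\]
so $\E(z^T\xi_i)^4\le C$. Thus $\E\xi_i\xi_i^T\preceq CI$ and
$\E\|\xi_i\|^4\le Cn^2$. Write $2D_{ij}=1+\varepsilon_j$ with independent signs
$\varepsilon_j$. The part of $(\xi_i)_j$ of degree two in these signs is
$n^{-1/2}\sum_{l\ne j}\varepsilon_j\varepsilon_la_{ij}a_{il}$. Since
$\E a_{ij}^2a_{il}^2\ge(1-1/n)^2$, orthogonality gives $\E\|\xi_i\|^2\ge n/2$ for
large $n$. For the average $\bar\xi=(\tilde H-\Gamma)e$ we obtain
\[
\E\|\bar\xi\|^2\ge\frac n{2m},\qquad
\operatorname{Var}\|\bar\xi\|^2\le\frac{\E\|\xi_1\|^4}{m^3}
+\frac{2\|\E\xi_1\xi_1^T\|_F^2}{m^2}=o\Big(\frac{n^2}{m^2}\Big),
\]
and $e^T\bar\xi=O_P(m^{-1/2})$.

Let $w$ and $\tilde h_\perp$ be the components of $\tilde He$ and $\tilde h$
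orthogonal to $e$. Let $\tilde H_\perp=I+o_P(1)$ be the compression of $\tilde H$
to $e^\perp$. By the above, $\|w\|^2=O_P(n/m)$, and $\|w\|^2\ge n/(3m)$ with
probability tending to one. Since $m=o(n^{3/2})$, we also have
$e^T\tilde He=n^{-1/2}+O_P(m^{-1/2})=o_P(n/m)$. So, with probability tending to
one, the Schur complement satisfies
\[
e^T\tilde He-w^T\tilde H_\perp^{-1}w\le-\frac n{4m}.
\]
Then $\tilde H$ is invertible and has a negative eigenvalue. Every minimizer of
$\tilde F$ over $\W$ thus lies on the unit sphere, at distance at least $1/2$ from
$\xs$.

Finally, $b_i$ is Gaussian with variance $n^{-1/2}/4$. So $\tilde h$ has mean
$n^{-1/2}e/2$ and covariance at most $Cn^{-1/2}I/m$. Block inversion gives
\[
|e^T\tilde H^{-1}\tilde h|
=\left|\frac{e^T\tilde h-w^T\tilde H_\perp^{-1}\tilde h_\perp}
{e^T\tilde He-w^T\tilde H_\perp^{-1}w}\right|
=\frac mn\,O_P\Big(n^{-1/2}+n^{-1/4}\,\frac nm\Big)=o_P(1),
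\]
whereas $e^T\xs=1/2$.
\end{proof}

\end{document}
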